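\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\wt}{\widetilde}
\newcommand{\Sine}{\mathrm{Sine}_\beta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Bulk Distances on Macroscopic Windows\\ for Classical Compact Groups and $\beta$-Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the eigenangles of a Haar matrix in a classical compact group with the sine process, on a bulk window that holds a fixed fraction $\alpha<1$ of the spectrum. The two laws are mutually contiguous, and their total variation distance converges to the distance between two explicit log-correlated fields observed modulo $1$. The same holds, for every fixed $\beta>0$, between any two of the following: the $\Sine$ process, the circular ensemble, the Jacobi ensembles with fixed parameters, and the unfolded ensembles with a regular one-cut analytic potential. In each case the likelihood ratio is asymptotically a function of the macroscopic fluctuations alone. The limiting distance between the circular ensemble and $\Sine$ does not depend on $\beta$, and is asymptotic to $\pi^2\alpha^2/(24\sqrt{2\pi e})$ as $\alpha\to0$. For the orthogonal and symplectic groups on centered windows it is of order $\alpha$. We also find in closed form the limiting distance between the two components of $\mathbb{O}_{2N+1}$.
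\end{abstract}

\section{Introduction}

On a bulk window of fixed size, the rescaled eigenangles of a Haar matrix in any classical compact group converge to the sine process \cite{Mec}. One would like to know how much of the spectrum the sine process describes, and what happens where the description stops being accurate. Prompted by the experiments of Coram and Diaconis \cite{CD} on one half of the spectrum, E.~Meckes and M.~Meckes \cite{MM} bounded the distance between counting functions on growing intervals. Cai \cite{Cai} considered $N$ nontrivial eigenangles scaled to unit spacing, and the number of them in a subset of $[-s,s]$ with $2s<N$. Cai's bounds for the $L^1$-Wasserstein distance are $CN^2s^2/(N^4-16s^4)$ on the unitary group and $Cs/N$ on the other groups. In this paper $s$ is proportional to $N$, we look at the whole configuration instead of one count, and we find the exact limit of the distance.

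We first introduce the processes. Fix $\beta>0$. It is convenient to scale each process so that it has about $N$ points in $\Omega=(0,1)$. The usual bulk variable is then $x=N(t-\frac12)$.
\begin{itemize}
\item[(S)] The \textbf{$\Sine$ process} \cite{KS,VV09}, scaled to have intensity $N$. For $\beta=2$ it is the sine point process.
\item[(C)] The \textbf{circular ensemble}: $N$ points of $\Omega$ with density proportional to $\prod_{i<j}|\sin\pi(t_i-t_j)|^\beta$.
\item[(J)] The \textbf{Jacobi ensemble} with fixed $a,b>-1$: the points $t_j=\vartheta_j/\pi$, where $\vartheta_1,\dots,\vartheta_N\in(0,\pi)$ have density proportional to
\[
\prod_{i<j}|\cos\vartheta_i-\cos\vartheta_j|^\beta\prod_j\sin^a(\vartheta_j/2)\cos^b(\vartheta_j/2).
\]
\item[(V)] The \textbf{unfolded one-cut ensemble}: the points $t_j=F_V(\lambda_j)$, where $\lambda_1,\dots,\lambda_N\in\R$ have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_je^{-\beta NV(\lambda_j)/2}$, and $F_V$ is the distribution function of the equilibrium measure. We always assume (A1)--(A4) of \cite{BMP}. That is, $V$ is real analytic and satisfies the growth condition given there; the equilibrium measure lives on one interval $[\lambda_-,\lambda_+]$, with a density that is positive inside and vanishes like a square root at the ends; and the effective potential is minimal only on this interval. The Gaussian $\beta$-ensemble is an example.
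\end{itemize}
For $\beta=2$, the Weyl integration formula identifies (C) with the eigenangles of $\mathbb{U}_N$. It identifies (J) with the $N$ nontrivial eigenangles in $(0,\pi)$ of the other groups and cosets, as follows. Here $\mathbb{SO}^-$ denotes the orthogonal matrices of determinant $-1$.
\begin{center}
\begin{tabular}{ccccc}
\hline
 & $\mathbb{SO}_{2N}$ & $\mathbb{SO}_{2N+1}$ & $\mathbb{SO}^-_{2N+1}$ & $\mathbb{SP}_{2N},\ \mathbb{SO}^-_{2N+2}$\\[0.5ex]\hline
$(a,b)$ & $(0,0)$ & $(2,0)$ & $(0,2)$ & $(2,2)$\\[0.5ex]\hline
\end{tabular}
\end{center}

For a configuration $X$, put $\xi=\sum_{x\in X}\delta_x-N\,dt$. A \textbf{height function} of $X$ is a function $h(t)=n(t)-Nt$, where $n$ is integer valued, right continuous, and constant except for a jump of $1$ at each point of $X$. The points in an open interval $I$ carry the same information as $h|_I$ modulo integer constants.

The height function $h_N$ of each family converges, modulo integers, to a random distribution $h$ on $\Omega$, which we call its \textbf{limit field}. This is essentially the classical central limit theorem for linear statistics; see Section \ref{sec:reg}. The field $h$ is a Gaussian field with mean $m$ and covariance $\mathcal C$, to which an independent uniform constant in $[0,1]$ is added in cases (S) and (C). Put
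\[
\Gamma(\vartheta,\vartheta')=\log\left|\frac{\sin((\vartheta+\vartheta')/2)}{\sin((\vartheta-\vartheta')/2)}\right|=\sum_{k\ge1}\frac2k\sin k\vartheta\sin k\vartheta',\qquad q_a=\frac14-\frac a{2\beta}.
\]
Then $m$ and $\mathcal C$ are given by the next table.
\begin{center}
\begin{tabular}{ccc}
\hline
 & $m(t)$ & $\beta\pi^2\,\mathcal C(s,t)$\\[0.5ex]\hline
(S) & $0$ & $-\log|s-t|$\\[0.5ex]\hline
(C) & $0$ & $-\log|2\sin\pi(s-t)|$\\[0.5ex]\hline
(J) & $q_a(1-t)-q_bt$ & $\Gamma(\pi s,\pi t)$\\[0.5ex]\hline
(V) & a smooth function $m_V(t)$ & $\Gamma(\vartheta_V(s),\vartheta_V(t))$\\[0.5ex]\hline
\end{tabular}
\end{center}
Here $\vartheta_V(t)\in(0,\pi)$ is defined by $2F_V^{-1}(t)=\lambda_++\lambda_--(\lambda_+-\lambda_-)\cos\vartheta_V(t)$.

We write $P_{N,I}$ for the law of the points in $I$, and $\bP_I$ for the law of $h|_I$ modulo integer constants. A class modulo integers is identified with its representative satisfying $\ip h{k_0}\in[0,1)$, where $k_0$ is a fixed smooth probability density with compact support in the interval considered. Unless a topology is named, convergence in law of fields refers to finitely many test functions at a time. The \textbf{total variation distance} is $\dtv(P,Q)=\sup_E|P(E)-Q(E)|$. Two sequences of laws $P_N,Q_N$ are \textbf{mutually contiguous} if $P_N(E_N)\to0$ is equivalent to $Q_N(E_N)\to0$, for every sequence of events $E_N$.

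Our main result says that, on a macroscopic window, two of these processes differ asymptotically only through their limit fields. Earlier comparisons with $\Sine$ concern much smaller scales. Bulk universality \cite{BEY} and the finite size corrections of \cite{FS} describe a bounded number of points. The coupling of Valk\'o and Vir\'ag \cite{VV20} approximately matches about $N^{1/4}$ points of the circular ensemble with those of $\Sine$. Closest to our result are the change of variables of Shcherbina \cite{Sh14} and the transport maps of Bekerman, Figalli and Guionnet \cite{BFG}. They compare the whole spectra of two ensembles of type (V), and the idea that the ratio of two such densities is a function of smooth linear statistics is already present there. These methods need two systems with the same number of particles and the same kind of edges. They do not compare a finite ensemble with $\Sine$, or a circle with an interval.

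Our proof is local and does not use determinantal structure. We take one configuration from each process, exchange them inside the window, and interpolate between them just outside it. The loss of energy is at most a smooth quadratic expression in the two height functions. There is no loss of entropy, by a four functions inequality of Cordero-Erausquin and Maurey \cite{CEM}. Convexity of the energy along interpolations of labelled particles was used by Erbar, Huesmann and Lebl\'e \cite{EHL}. Moving two copies in opposite directions is a familiar device from Mermin--Wagner arguments, and was applied to $\Sine$ in \cite{AS}.

\section{Statement of the results}

Objects attached to the second process carry a tilde.

\begin{theorem}\label{main}
Fix $\beta>0$. Let $X_N$ and $\wt X_N$ each be one of {\rm(S), (C), (J), (V)} with this $\beta$, and let $I$ be an open interval with $\bar I\subset(0,1)$. Then $\bP_I$ and $\wt\bP_I$ are equivalent, and the following hold as $N\to\infty$.
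\begin{itemize}
\item[{\rm(i)}] $\dtv(P_{N,I},\wt P_{N,I})\to\dtv(\bP_I,\wt\bP_I)<1$.
\item[{\rm(ii)}] The sequences $P_{N,I}$ and $\wt P_{N,I}$ are mutually contiguous.
\item[{\rm(iii)}] Let $\mathcal L_N$ be the density, with respect to $\wt P_{N,I}$, of the absolutely continuous part of $P_{N,I}$, and let $\mathcal L=d\bP_I/d\wt\bP_I$. Then $\big(\wt h_N|_I,\mathcal L_N(\wt X_N\cap I)\big)$ converges in law to $\big(\wt h|_I,\mathcal L(\wt h|_I)\big)$.
\end{itemize}
\end{theorem}

By (ii), a property of the points in $I$ that holds with probability tending to one for one family holds for all of them. The property may involve every gap in the window, to any precision. In particular, no test based on the eigenangles in $I$ identifies the group with vanishing error. By (iii) and Le Cam's third lemma, a statistic that converges jointly with the height function under one family converges under all the others, and its limit law is reweighted by $\mathcal L$.

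Next we evaluate the limit. Let $d_N(s)$ be the total variation distance between an ensemble and $\Sine$, both restricted to $[-s,s]$ in the bulk variable, where $2s<N$. For $0<\alpha<1$, define the infinite matrix
\[
(\mathsf M_\alpha)_{jk}=-\frac{2\sqrt{jk}}{\pi^2}\int_0^\pi\!\!\int_0^\pi\log\frac{\sin\big(\frac{\pi\alpha}2(\cos u-\cos v)\big)}{\frac{\pi\alpha}2(\cos u-\cos v)}\,\cos ju\,\cos kv\,du\,dv,\qquad j,k\ge1.
\]

\begin{theorem}\label{circ}
For the circular ensemble with any fixed $\beta>0$, and in particular for $\mathbb{U}_N$, we have $d_N(s)\to\Phi(\alpha)$ whenever $2s/N\to\alpha\in[0,1]$. Here $\Phi(0)=0$, $\Phi(1)=1$, and
\[
\Phi(\alpha)=\dtv\big(\mathcal N(0,\mathrm{Id}+\mathsf M_\alpha),\mathcal N(0,\mathrm{Id})\big)\in(0,1),\qquad 0<\alpha<1.
\]
The function $\Phi$ is continuous and does not depend on $\beta$. As $\alpha\to0$,
\begin{equation}\label{smallC}
\Phi(\alpha)=\frac{\pi^2\alpha^2}{24\sqrt{2\pi e}}+O(\alpha^4).
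\end{equation}
\end{theorem}

\begin{theorem}\label{jac}
For the Jacobi ensemble with fixed $\beta>0$ and $a,b>-1$, we have $d_N(s)\to\Phi_{\beta,a,b}(\alpha)$ whenever $2s/N\to\alpha\in[0,1]$. The limit is continuous in $\alpha$, vanishes at $0$, and equals $1$ exactly when $\alpha=1$. Put $\nu=\frac{a+b}{2\beta}-\frac12$. Let $Z$ be standard normal, and let $\Theta$ be independent of $Z$ and uniform on $[0,2\pi]$. As $\alpha\to0$,
\begin{equation}\label{smallJ}
\Phi_{\beta,a,b}(\alpha)=\E\left|\pi\nu\alpha\sqrt{\beta/32}\;Z+\Big(\frac{\pi\alpha}8\Big)^{2/\beta}\cos\Theta\right|+O(\alpha^2+\alpha^{4/\beta}).
\end{equation}
This is $\frac\alpha4+O(\alpha^2)$ for $\mathbb{SO}_{2N+1}$ and $\mathbb{SO}^-_{2N+1}$. It is $\frac{\pi\alpha}8\E|Z+\cos\Theta|+O(\alpha^2)$ for $\mathbb{SO}_{2N}$, $\mathbb{SO}^-_{2N+2}$ and $\mathbb{SP}_{2N}$.
\end{theorem}

Thus the two orders $(s/N)^2$ and $s/N$ in \cite{Cai} are the true orders of the distance between the whole configurations on small macroscopic windows. Our theorems give no rate in $N$, so they do not address the order of the distance for fixed $s$. The second term in \eqref{smallJ} comes from the fractional part of the height. Its exponent $2/\beta$ is the one predicted for density oscillations by Haldane's harmonic fluid theory \cite{Hal}. In the next result, this fractional part is the only source of information.

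\begin{theorem}\label{det}
Fix $0<\vartheta_1<\vartheta_2<\pi$. The total variation distance between the eigenangles in $(\vartheta_1,\vartheta_2)$ of Haar matrices in $\mathbb{SO}_{2N+1}$ and in $\mathbb{SO}^-_{2N+1}$ converges to
\[
\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\,q^{(2j+1)^2},\qquad q=\exp\left(-\pi\frac{\mathbf K(k)}{\mathbf K(\sqrt{1-k^2})}\right),\qquad k=\frac{\tan(\vartheta_1/2)}{\tan(\vartheta_2/2)},
\]
where $\mathbf K(k)$ is the complete elliptic integral of the first kind with modulus $k$.
\end{theorem}

\section{Proof of the results}

\subsection{Regular gases}

The comparison uses only three properties. Put $\gamma=1/100$. We call a sequence $X_N$ of simple point processes on $\Omega$ a \textbf{regular gas} with limit field $h$ if it satisfies the following.
\begin{itemize}
\item[(R)] For every compact interval $L\subset\Omega$ and every $\varepsilon>0$, with probability tending to one we have $\sup_{s,t\in L}|h_N(s)-h_N(t)|\le N^\varepsilon$.
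\item[(F)] Almost surely $h\in H^{-\gamma}_{loc}(\Omega)$. There is an integer $r\ge1$ such that, for every choice of $k_0$, the normalized representatives satisfy $h_N\to h$ in law in $H^{-r}_{loc}(\Omega)$.
\item[(G)] Let $J\subset\Omega$ be a compact interval. Let $\rho\in C_c^\infty(\Omega)$ take values in $[0,1]$ and equal $1$ near $J$, and put $U(s)=\int\log|s-t|\rho(t)\,dt$. There is a $\sigma$-field $\mathcal F_N$, for which $X_N\setminus J$ and $\#(X_N\cap J)$ are measurable, given which the points in $J$ have density proportional to $e^{H_N}$, where
\begin{equation}\label{ham}
H_N(X)=\beta\sum_{\substack{x,x'\in X\\x<x'}}\rho(x)\rho(x')\log|x-x'|-\beta N\sum_{x\in X\cap J}U(x)+\iint g\,d\xi\,d\xi+\int W_N\,d\xi.
\end{equation}
Here $g\in C_c^\infty(\Omega^2)$ is fixed and symmetric. The smooth functions $W_N$ are $\mathcal F_N$-measurable and supported in a fixed compact subset of $\Omega$, and $\|W_N\|_{C^j}$ is tight for every $j$.
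\end{itemize}

For $c>0$, put $D_c(P,Q)=\sup_E\,(P(E)-cQ(E))$, so that $D_1=\dtv$. The main step is the following.

\begin{proposition}\label{comp}
Let $X_N$ and $\wt X_N$ be regular gases with the same $\beta$. Let $I,I'$ be open intervals with $\bar I\subset I'$ and $\bar I'\subset\Omega$. Then, for every $c>0$,
\[
\limsup_{N\to\infty}D_c(P_{N,I},\wt P_{N,I})\le D_c(\bP_{I'},\wt\bP_{I'}).
\]
\end{proposition}

We fix some notation for its proof. Choose compact intervals $J_0,J$ with $\bar I\subset J_0^\circ$, $J_0\subset J^\circ$ and $J\subset I'$. Choose $k_0$ supported in $I'$, to the left of $J$, and use the same $\rho$ and $r$ for both gases. Let $L\subset\Omega$ be a compact interval such that $\rho,k_0,W_N,\wt W_N$ are supported in a fixed compact subset of $L^\circ$, and $g,\wt g$ are supported in $L^\circ\times L^\circ$. Sobolev norms of height functions are taken after multiplication by a fixed cutoff in $C_c^\infty(\Omega)$ that equals $1$ on $L$.

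The normalization $\ip h{k_0}\in[0,1)$ fixes the function $n$, and hence labels the points. Let $x_i$ be the point with $n(x_i)=i$, and write
\[
y_i=Nx_i=i+u_i,\qquad u_i=-h(x_i),\qquad \Lambda=\{i:i/N\in J_0\}.
\]
The set of labels that fall in $J$ is $\mathcal F_N$-measurable. Moving points inside $J$ without changing their order does not change any label.

Call a configuration \textbf{$\varepsilon$-rigid} if $x_i$ exists and $|u_i|\le N^\varepsilon$ whenever $i/N\in L$. By (R), this has probability tending to one. For such a configuration, $n(t)-\lfloor Nt\rfloor=\sum_i(\mathbf 1_{x_i\le t}-\mathbf 1_{i/N\le t})$ on compact subsets of $L^\circ$ when $N$ is large. So, for $f$ supported in a fixed compact subset of $L^\circ$,
\begin{equation}\label{conv}
\ip hf=-\frac1N\sum_if(i/N)\big(u_i+\tfrac12\big)+O\big(N^{2\varepsilon-1}\|f\|_{C^1}\big).
\end{equation}

We also need a weak form of level repulsion. The dilation argument below is similar to one used by Erd\H os and Yau \cite{EY}.

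\begin{lemma}\label{gaps}
There is $\kappa=\kappa(\beta)\in(0,1)$ such that, for a regular gas, with probability tending to one,
\begin{equation}\label{gapbd}
\sum_{i\in\Lambda}(y_{i+1}-y_i)^{-2}\le N^{2-\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
Let $p=1+\frac12\min(\beta,1)$, choose $\varepsilon>0$ with $1+5\varepsilon<p$, and put $\ell=\lceil3N^\varepsilon\rceil$. Fix $k\in\Lambda$. Condition on $\mathcal F_N$ and on all points except the block $y_{k+1},\dots,y_{k+\ell}$. We work on the event $E_k$ that $\|W_N\|_{C^1}\le N^\varepsilon$ and that the rigidity condition holds for all labels outside the block. This event is determined by the conditioning. On $E_k$, the length $d=y_{k+\ell+1}-y_k$ lies in $[1,2\ell]$, and $|u_j|\le2\ell$ for every position of the block.

Put $\bar y=y_{k+\ell+1}$. For $0<\tau\le\ell^{-3}$, contract the block by $y_j\mapsto y_j+\tau(\bar y-y_j)$. We list the effects on the density.
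\begin{itemize}
\item The Jacobian is $(1-\tau)^\ell$, and distances inside the block are multiplied by $1-\tau$.
\item The distance to a point $y_i\ge\bar y$ is multiplied by at least $1-\tau\min(1,2\ell/(y_i-\bar y))$. By rigidity, the sum of these minima over the points in the support of $\rho$ is $O(\ell\log N)$.
\item Distances to points on the left increase. The gap $G=y_{k+1}-y_k$ becomes $\tau d+(1-\tau)G\ge\tau$.
\item The second term of \eqref{ham} changes by $O(\tau\ell^2)$. The height function changes by $O(\tau\ell^2/N)$ in $L^1$, so the last two terms change by $O(\tau\ell^3/N)$.
\end{itemize}
Since $\tau\ell^2\log N$ is bounded, the new density times the Jacobian is at least $C^{-1}(\tau/G)^\beta$ times the old density. Hence, conditionally and for every $v>0$,
\[
\PP(G<v)\le C(v/\tau)^\beta\,\PP(\tau d\le G\le\tau d+v).
\]
Averaging over $\tau\in[\ell^{-3}/2,\ell^{-3}]$ gives $\PP(G<v)\le C(v\ell^3)^{1+\beta}$. Since $p<1+\beta$ and $p\le\frac32$, we get $\E[G^{-p}\mathbf 1_{E_k}]\le C\ell^{3p}\le CN^{9\varepsilon/2}$.

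All the events $E_k$ occur together with probability tending to one. By Markov's inequality, so does the bound $\sum_{i\in\Lambda}(y_{i+1}-y_i)^{-p}\le N^{1+5\varepsilon}$. As $p\le2$, this implies \eqref{gapbd} with $\kappa=2-2(1+5\varepsilon)/p$.
\end{proof}

From now on $\varepsilon=\kappa/10$. A configuration is \textbf{admissible} if it is $\varepsilon$-rigid and satisfies \eqref{gapbd}.

\subsection{Exchange of configurations}

Given weights $\chi_i\in[0,1]$, define the exchange of two vectors $y,\wt y$ by
\begin{equation}\label{exch}
y_i^*=y_i+\chi_i\delta_i,\qquad \wt y_i^{\,*}=\wt y_i-\chi_i\delta_i,\qquad \delta_i=\wt y_i-y_i.
\end{equation}
The next lemma is a coordinatewise form of an inequality in \cite{CEM}; see also \cite{MMR} for transport proofs. We include the short argument.

\begin{lemma}\label{four}
Let $f_1,\dots,f_4\ge0$ be bounded Borel functions on $\R^\Lambda$ with bounded support. If $f_1(y)f_2(\wt y)\le f_3(y^*)f_4(\wt y^{\,*})$ for all $y,\wt y$, then $\int f_1\int f_2\le\int f_3\int f_4$.
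\end{lemma}

\begin{proof}
Integrating out one coordinate at a time reduces the claim to dimension one. We may assume $\int f_1,\int f_2>0$. Let $y(v),\wt y(v)$, $v\in(0,1)$, be the quantile functions of the normalized densities $f_1,f_2$. Then $f_1(y)y'=\int f_1$ and $f_2(\wt y)\wt y\,'=\int f_2$ almost everywhere. The functions $y^*,\wt y^{\,*}$ are increasing, and
\[
(y^*)'(\wt y^{\,*})'=y'\wt y\,'+\chi(1-\chi)(y'-\wt y\,')^2\ge y'\wt y\,'.
\]
By a change of variables and the Cauchy--Schwarz inequality,
\[
\int f_3\int f_4\ge\left(\int_0^1\sqrt{f_3(y^*)f_4(\wt y^{\,*})\,(y^*)'(\wt y^{\,*})'}\,dv\right)^2\ge\int f_1\int f_2.\qedhere
\]
\end{proof}

We take $\chi_i=\chi(i/N)$, where $\chi=\sin^2\theta$ and $\theta\in C_c^\infty(J_0^\circ)$. Write $X^*,\wt X^*$ for the exchanged configurations, and put
\[
Q_\theta(s,t)=\rho(s)\rho(t)\,\frac{\sin^2(\theta(s)-\theta(t))}{(s-t)^2}.
\]
This kernel is smooth. It controls the energy of the exchange, although the interaction itself is singular.

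\begin{lemma}\label{energy}
There are integral operators $A_1,A_2,A_3$, with kernels in $C_c^\infty(L^\circ\times L^\circ)$ that depend on neither $\theta$ nor $N$, with the following property. Fix $\theta$ and $M$. Let $X,\wt X$ be admissible, with height functions $h,\wt h$, and suppose $\|W_N\|_{C^2},\|\wt W_N\|_{C^2}\le M$. Then for large $N$ the sequences $y^*,\wt y^{\,*}$ are strictly increasing, and
\[
H_N(X^*)+\wt H_N(\wt X^*)-H_N(X)-\wt H_N(\wt X)\ge\Psi_\theta(h,\wt h,w)-o(1),
\]
uniformly in all these data. Here $w=(W_N-\wt W_N)'$ and, with $\Delta=h-\wt h$,
\[
\Psi_\theta(h,\wt h,w)=-\frac\beta2\ip{\Delta\otimes\Delta}{Q_\theta}+\big\langle\Delta,\ \chi\cdot\big(A_1h+A_2\wt h+A_3(\chi\Delta)+w\big)\big\rangle.
\]
\end{lemma}

\begin{proof}
Write $\theta_i=\theta(i/N)$, $\rho_i=\rho(i/N)$ and $v_i=\delta_i\sin\theta_i\cos\theta_i$. For $i<j$, put $d_{ij}=y_j-y_i$ and $\wt d_{ij}=\wt y_j-\wt y_i$. Expanding \eqref{exch} gives an identity of the same kind as the IMS localization formula:
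\begin{equation}\label{ims}
(y_j^*-y_i^*)(\wt y_j^{\,*}-\wt y_i^{\,*})=d_{ij}\wt d_{ij}+(v_i-v_j)^2-\delta_i\delta_j\sin^2(\theta_i-\theta_j)\ge d_{ij}\wt d_{ij}(1-e_{ij}),
\end{equation}
where $e_{ij}=\delta_i\delta_j\sin^2(\theta_i-\theta_j)/(d_{ij}\wt d_{ij})$.

Consider first the pairs with $j-i\le N^{\kappa/2}$. If $e_{ij}\ne0$, then both labels are in $\Lambda$. Jensen's inequality gives
\[
\frac{(j-i)^2}{d_{ij}^2}\le\frac1{j-i}\sum_{i\le k<j}(y_{k+1}-y_k)^{-2},
\]
and likewise for $\wt d_{ij}$. Since $|\delta_i|\le2N^\varepsilon$ and $|\theta_i-\theta_j|\le C(j-i)/N$, the bound \eqref{gapbd} yields
\[
\sum_{0<j-i\le N^{\kappa/2}}|e_{ij}|\le CN^{2\varepsilon-2}\,N^{\kappa/2}\,N^{2-\kappa}=o(1).
\]
In particular, the product in \eqref{ims} is positive for $j=i+1$. Its two factors have the positive sum $d_{ij}+\wt d_{ij}$, so both are positive, and the order is preserved.

For $j-i>N^{\kappa/2}$, both $d_{ij}$ and $\wt d_{ij}$ equal $(j-i)(1+O(N^{\varepsilon-\kappa/2}))$. Thus $e_{ij}=O(N^{2\varepsilon-2})$, and
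\[
\rho_i\rho_je_{ij}=N^{-2}\delta_i\delta_jQ_\theta(i/N,j/N)+O(N^{3\varepsilon-2-\kappa/2}).
\]
By \eqref{conv}, $N^{-1}\sum_if(i/N)\delta_i=\ip\Delta f+O(N^{2\varepsilon-1}\|f\|_{C^1})$. We apply this in each variable, and use $\log(1-x)\ge-x-x^2$ for small $x$. The pairs near the diagonal contribute $o(1)$ to the Riemann sum, so
\begin{equation}\label{pair}
\sum_{i<j}\rho_i\rho_j\log\frac{(y_j^*-y_i^*)(\wt y_j^{\,*}-\wt y_i^{\,*})}{d_{ij}\wt d_{ij}}\ge-\frac12\ip{\Delta\otimes\Delta}{Q_\theta}-o(1).
\end{equation}

The first term of \eqref{ham} has weights $\rho(x_j)=\rho_j+\rho'(j/N)u_j/N+O(N^{2\varepsilon-2})$ in place of $\rho_j$. All moving points stay in $J$ and have weight $1$. So the difference matters only for a moving label $i$ and a fixed label $j$ with $|i-j|$ of order $N$. For such a pair,
\[
\log\left|\frac{y_i^*-y_j}{y_i-y_j}\right|=\frac{\chi_i\delta_i}{i-j}+O(N^{2\varepsilon-2}),
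\]
and the sign is reversed in the second gas. The total correction to \eqref{pair} is therefore
\[
-\iint\chi(s)\Delta(s)\,\frac{\rho'(t)}{s-t}\,\Delta(t)\,ds\,dt+O(N^{3\varepsilon-1}).
\]
The kernel $\rho'(t)/(s-t)$ is smooth for $s$ near $J$. After a cutoff in $s$, this correction is absorbed into $A_1$ and $A_2$.

On $J$ we have $U''(s)=\int_\R(1-\rho(t))(s-t)^{-2}dt>0$. By convexity, the exchange does not decrease the sum of the second terms of $H_N$ and $\wt H_N$.

Finally, $X^*$ and $\wt X^*$ are $\varepsilon$-rigid. By \eqref{conv}, their height functions act on test functions as $h-\chi\Delta$ and $\wt h+\chi\Delta$, up to an error $O(N^{2\varepsilon-1}\|f\|_{C^1})$. The last two terms of \eqref{ham} equal $\ip{h\otimes h}{\partial_1\partial_2g}-\ip h{W_N'}$. Substituting the new height functions gives the remaining terms of $\Psi_\theta$, with error $O(N^{3\varepsilon-1})$.
\end{proof}

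We want to make $\Psi_\theta$ small by imposing finitely many constraints that the exchange respects. For this we choose $\theta$ to be a staircase. Let $\mathcal B_M$ be the set of distributions supported in $[0,1]$ with $H^{-\gamma}$ norm at most $M$.

\begin{lemma}\label{stair}
Let $M,\eta>0$. There are $\eta'>0$, a function $\theta\in C_c^\infty(J_0^\circ)$ equal to $\pi/2$ near $\bar I$, and finitely many functions $\varphi_j\in C_c^\infty(J_0^\circ)$, with the following properties. The function $\theta$ is constant on the support of each $\varphi_j$. Moreover, $|\Psi_\theta(h,\wt h,w)|\le\eta$ whenever $h,\wt h\in\mathcal B_M$, $\|w\|_{C^1}\le2M$, and $|\ip{h-\wt h}{\varphi_j}|\le\eta'$ for all $j$.
\end{lemma}

\begin{proof}
Fix $\theta_\infty\in C_c^\infty(J_0^\circ)$ equal to $\pi/2$ near $\bar I$. Let $K$ be a large integer and $\lambda=K^{-1/8}$. Let $\sigma_K$ be a smooth nondecreasing function that equals $j/K$ on the plateau $[j/K,(j+1-\lambda)/K]$ for each integer $j$, with $|\sigma_K'|\le C/\lambda$ and $|\sigma_K''|\le CK/\lambda^2$. Put $\theta_K=\theta_\infty\circ\sigma_K$, and write $\chi_K=\sin^2\theta_K$, $\chi_\infty=\sin^2\theta_\infty$. For each plateau contained in $J_0$, choose a smooth $\varphi_j$ with values in $[0,1]$, supported in its interior, equal to $1$ on all of it except a set of length $\lambda/K$, and with $|\varphi_j'|\le CK/\lambda$.

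For fixed $f\in C_c^\infty(J_0^\circ)$, we claim that the three differences
\begin{equation}\label{three}
\chi_K-\chi_\infty,\qquad Q_{\theta_K}-Q_{\theta_\infty},\qquad f-\sum_jf(j/K)\varphi_j
\end{equation}
tend to $0$ in $H^{2\gamma}$. Each is $O(K^2)$ in $H^1$. Since $|\theta_K-\theta_\infty|\le C/K$, the first is $O(1/K)$ in $L^2$. The second is pointwise at most $C\lambda^{-1}\min(\lambda^{-1},1/(K|s-t|))$, and so is $O(\lambda^{-3/2}K^{-1/2})$ in $L^2$. The third is $O(\lambda^{1/2})$ in $L^2$. Thus all three are $O(K^{-1/16})$ in $L^2$. The claim follows by interpolation, since $2\gamma<1/33$.

Now take any sequences $h_K,\wt h_K\in\mathcal B_M$ and $w_K$ with $\|w_K\|_{C^1}\le2M$, such that $\Delta_K=h_K-\wt h_K$ satisfies $|\ip{\Delta_K}{\varphi_j}|\le K^{-2}$ for all $j$. It suffices to show that $\Psi_{\theta_K}(h_K,\wt h_K,w_K)\to0$, for then we can take $\theta=\theta_K$ and $\eta'=K^{-2}$ with $K$ large.

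By \eqref{three}, $\ip{\Delta_K}f\to0$ for all $f\in C_c^\infty(J_0^\circ)$. Let $\zeta\in C_c^\infty(J_0^\circ)$ equal $1$ on the support of $\theta_\infty$. By compact embedding, $\zeta\Delta_K\to0$ in $H^{-1}$. We have
\[
|\ip{\Delta\otimes\Delta}F|\le\|\Delta\|_{H^{-\gamma}}^2\|F\|_{H^{2\gamma}(\R^2)},
\]
and multiplication by a $C^1$ function is bounded on $H^\gamma$. Hence the functions $A_1h_K+A_2\wt h_K+A_3(\chi_K\Delta_K)+w_K$ are bounded in $C^1$. By \eqref{three}, we may also replace $Q_{\theta_K}$ and the outer factor $\chi_K$ in $\Psi_{\theta_K}$ by $Q_{\theta_\infty}$ and $\chi_\infty$, at a cost $o(1)$. Both resulting terms tend to $0$, because $\chi_\infty=\zeta\chi_\infty$ and $Q_{\theta_\infty}(s,t)=\big(\zeta(s)+(1-\zeta(s))\zeta(t)\big)Q_{\theta_\infty}(s,t)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{comp}]
Fix $\eta>0$. Choose $M$ so that, for both gases, the limit field lies in $\mathcal B_M$ with probability greater than $1-\eta/3$, and $\|W_N\|_{C^{r+1}}\le M$ with probability greater than $1-\eta/3$. Take $\eta',\theta,\varphi_j$ from Lemma \ref{stair}. For $\tau>0$, let $\mathcal G$ be the event that
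\[
X_N\text{ is admissible},\qquad\|W_N\|_{C^{r+1}}\le M,\qquad\operatorname{dist}_{H^{-r}}(h_N,\mathcal B_M)<\tau.
\]
Define $\wt{\mathcal G}$ in the same way. The last condition is open. So by (R), (F) and Lemma \ref{gaps}, for each $\tau$ both events have probability at least $1-\eta$ when $N$ is large.

Let $O\supset\mathcal G$ be the $\mathcal F_N$-measurable event that all labels in $\Lambda$, and the two adjacent labels, belong to points of $J$. On $O$, define the vector $\mathbf m(X)$ by
\[
\mathbf m_j(X)=-\frac1N\sum_{i\in\Lambda}\varphi_j(i/N)\big(u_i+\tfrac12\big).
\]
By \eqref{conv} and (F), it converges in law to $(\ip h{\varphi_j})_j$, which is a function of $h|_{I'}$ modulo integers. Partition its range into a grid of cubes $B$ of side $\eta'/2$, parallel to the axes, whose boundaries are null for both limit laws. We also write $B$ for the event $O\cap\{\mathbf m\in B\}$, in either gas.

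Let $X$ and $\wt X$ be configurations in $\mathcal G\cap B$ and $\wt{\mathcal G}\cap B$. Their exchange has three properties when $N$ is large.
\begin{itemize}
\item[(a)] Both $X^*$ and $\wt X^*$ lie in $B$. Indeed, $\chi$ is constant on the support of $\varphi_j$, so $\mathbf m_j(X^*)$ and $\mathbf m_j(\wt X^*)$ are convex combinations of $\mathbf m_j(X)$ and $\mathbf m_j(\wt X)$.
\item[(b)] We have $\wt X^*\cap I=X\cap I$, by rigidity and because $\chi=1$ near $\bar I$.
\item[(c)] If $\tau$ was chosen small enough, then $H_N(X^*)+\wt H_N(\wt X^*)\ge H_N(X)+\wt H_N(\wt X)-3\eta$.
\end{itemize}
To see (c), replace the two height functions by elements of $\mathcal B_M$ within distance $\tau$. For small $\tau$, these satisfy the hypothesis of Lemma \ref{stair}, by \eqref{conv}. Also, $\Psi_\theta$ is Lipschitz in $(h,\wt h)$ on bounded subsets of $H^{-r}\times H^{-r}$, uniformly over $\|w\|_{C^r}\le2M$. So $|\Psi_\theta|\le2\eta$ at the original height functions, and Lemma \ref{energy} gives (c).

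Let $E$ be an event depending only on the points in $I$. In the first gas, on $O$, condition on $\mathcal F_N$ and on the points with labels outside $\Lambda$. The vector $(y_i)_{i\in\Lambda}$ then has a bounded density $p$, proportional to $e^{H_N}$ on the increasing vectors between the two adjacent points. Define $\wt p$ in the same way. By (a)--(c), Lemma \ref{four} applies, for any two values of the conditioning, to
\[
f_1=p\,\mathbf 1_{E\cap B\cap\mathcal G},\qquad f_2=\wt p\,\mathbf 1_{B\cap\wt{\mathcal G}},\qquad f_3=e^{3\eta}p\,\mathbf 1_B,\qquad f_4=\wt p\,\mathbf 1_{E\cap B}.
\]
Integrating over the two conditionings independently, we get
\[
\PP(E\cap B\cap\mathcal G)\,\wt\PP(B\cap\wt{\mathcal G})\le e^{3\eta}\,\PP(B)\,\wt\PP(E\cap B).
\]
If $\PP(B)$ and $\wt\PP(B)$ are positive, this implies
\[
\PP(E\mid B)-\wt\PP(E\mid B)\le3\eta+\PP(\mathcal G^c\mid B)+\wt\PP(\wt{\mathcal G}^c\mid B).
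\]
Multiplying by $\min(\PP(B),c\wt\PP(B))$ yields
\[
\PP(E\cap B)-c\wt\PP(E\cap B)\le\big(\PP(B)-c\wt\PP(B)\big)_++3\eta\PP(B)+\PP(\mathcal G^c\cap B)+c\wt\PP(\wt{\mathcal G}^c\cap B).
\]
This bound is trivial if either probability vanishes. We sum over $B$ and use $O^c\subset\mathcal G^c$ to obtain
\[
D_c(P_{N,I},\wt P_{N,I})\le\sum_B\big(\PP(B)-c\wt\PP(B)\big)_++(4+c)\eta.
\]
By Scheff\'e's lemma, the sum converges to the corresponding sum for the limit fields, which is at most $D_c(\bP_{I'},\wt\bP_{I'})$. Let $\eta\to0$.
\end{proof}

\subsection{Regularity of the ensembles}\label{sec:reg}

\begin{proposition}\label{reg}
Each of {\rm(S), (C), (J), (V)} is a regular gas, with the limit field described in the introduction.
\end{proposition}

\begin{proof}
In this proof, $\xi_N$ is the centered empirical measure of the entire process, including any points outside $\Omega$.

\medskip\noindent\emph{Property} (R). For (V) this follows from \cite[Corollary 1.5]{BMP}: with probability tending to one, all bulk eigenvalues are within $C(\log N)/N$ of their quantiles. For the other families we show that, for every $q\ge2$,
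\begin{equation}\label{logmom}
\sup_{s,t\in\Omega}\|h_N(s)-h_N(t)\|_{L^q}\le C_q\log N.
\end{equation}
Markov's inequality on a grid of mesh $1/N$, together with the monotonicity of $n$, then gives (R).

For (C) and (J) we use the Pr\"ufer phases of the Killip--Nenciu models \cite[Theorems 2.3 and 2.4, Section 2.2]{Kil}. They satisfy $\psi_0(\vartheta)=\vartheta$ and
\[
\psi_{k+1}=\psi_k+\vartheta-2\operatorname{Im}\log(1-\alpha_ke^{i\psi_k}).
\]
The $\alpha_k$ are independent, with explicit laws of beta type in the unit disk, for which $|\E\alpha_k|\le C/(k+1)$ and $\|\alpha_k\|_{L^q}\le C_q(k+1)^{-1/2}$. Up to a bounded error, the number of angles in an arc is $1/2\pi$ times the increment over that arc of $\psi_{N-1}$ in case (C), and of $\psi_{2N-1}$ in case (J). The last term of the recursion is $2\operatorname{Im}(\alpha_ke^{i\psi_k})+O(|\alpha_k|^2)$. Burkholder's inequality for the martingale part and the triangle inequality for the rest give \eqref{logmom}.

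For (S) we use the optimal local law \cite[Theorem 1.1 and Remark 1.2]{BMP}. For an ensemble of type (V), it states that $\int(\lambda-z)^{-1}d\xi_N(\lambda)$ has $L^q$ norm at most $C_q/|\operatorname{Im}z|$, for nonreal $z$ near $[\lambda_-,\lambda_+]$. The Helffer--Sj\"ostrand formula turns this into a bound on smooth linear statistics that is uniform over all scales. The Gaussian ensemble converges locally to $\Sine$ \cite{VV09}. So Fatou's lemma gives, in case (S),
\begin{equation}\label{sinebd}
\left\|\int f\Big(\frac{t-t_0}R\Big)\,d\xi_N(t)\right\|_{L^q}\le C_q\|f\|_{C^2},\qquad f\in C_c^2(-1,1),\ t_0\in\R,\ R\ge1/N.
\end{equation}
The indicator of a subinterval of $\Omega$ lies between two functions whose integrals differ by $O(1/N)$, each a sum of $O(\log N)$ such rescaled functions with $\|f\|_{C^2}$ bounded. This proves \eqref{logmom}.

\medskip\noindent\emph{Property} (F). For each family we need a central limit theorem, and a bound
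\begin{equation}\label{linbd}
\E\left|\int f\,d\xi_N\right|\le C\|f\|_{C^j}\qquad\text{for some fixed }j.
\end{equation}
For (S), with $f$ supported in $\Omega$, the bound is \eqref{sinebd}. By \cite{Leb}, $\int f\,d\xi_N$ converges to a centered normal law with variance $\frac1{2\beta\pi^2}\iint_{\R^2}\big(\frac{f(s)-f(t)}{s-t}\big)^2ds\,dt$.

For (C), the sums $\sum_je^{2\pi ikt_j}$, $k\ge1$, converge to independent centered complex normal variables with variances $2k/\beta$, and their second moments are at most $Ck$ for $k\le N/2$ \cite{JM}. With the trivial bound for larger $k$, this gives \eqref{linbd} for smooth $f$ of period $1$.

For (V), the local law gives \eqref{linbd} for smooth functions of $\lambda$ supported near $[\lambda_-,\lambda_+]$. With probability tending to one, there are no eigenvalues outside a given neighborhood of this interval \cite[Corollary 1.6]{BMP}. By \cite{Joh,Sh13,BLS}, $\int f\,d\xi_N$ converges to a normal law with variance $\frac1{2\beta}\sum_kkf_k^2$, where the $f_k$ are the Chebyshev coefficients of $f$ on $[\lambda_-,\lambda_+]$. The limiting mean is the integral of $f$ against an explicit signed measure, which has a smooth density in $(\lambda_-,\lambda_+)$. The function $m_V$ is the distribution function of this measure in the variable $t$.

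For (J) we give the standard loop equation argument. Let $p$ be the joint density, and put $p_k=\sum_j\cos k\vartheta_j$ and
\[
S_k=\frac1p\sum_j\partial_j(p\sin k\vartheta_j)=\frac\beta2\sum_{i,j}F_k(\vartheta_i,\vartheta_j)+\sum_jG_k(\vartheta_j),
\]
where
\begin{align*}
F_k(\vartheta,\vartheta')&=\frac{\sin k\vartheta\sin\vartheta-\sin k\vartheta'\sin\vartheta'}{\cos\vartheta'-\cos\vartheta},\\
G_k(\vartheta)&=\Big(1-\frac\beta2\Big)k\cos k\vartheta+\frac{\sin k\vartheta}2\Big(a\cot\frac\vartheta2-b\tan\frac\vartheta2-\beta\cot\vartheta\Big).
\end{align*}
These are trigonometric polynomials whose derivatives grow polynomially in $k$. The average of $F_k$ over $\vartheta'\in(0,\pi)$ is $\cos k\vartheta$. The average of $G_k$ is $-\beta\mu_k$, where $\mu_k=q_a+(-1)^kq_b$. Put $Y_k=p_k-\mu_k$, and take the height function that vanishes at $0$ and $1$. Integrating by parts against $h_N$ and using \eqref{logmom}, we find
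\[
\|S_k-\beta NY_k\|_{L^2}\le Ck^C\log^2N.
\]
Since $a,b>-1$, there are no boundary terms in the identity $\E[S_k\phi]=-\E\sum_j\sin k\vartheta_j\,\partial_j\phi$ for smooth $\phi$. The choice $\phi=Y_k$ gives $\|Y_k\|_{L^2}\le Ck^C$. This proves \eqref{linbd} for smooth even $f$ of period $2$. The choice $\phi=\exp(i\sum_l\omega_lY_l)$, with a finite sum, gives
\[
\E[Y_k\phi]=\frac{ik\omega_k}{2\beta}\,\E\phi+o(1).
\]
So the $Y_k$ converge to independent centered normal variables with variances $k/2\beta$. Finally, $h_N(t)=\sum_k\frac{2p_k}{\pi k}\sin k\pi t$.

In each case these limits agree with the table. The bound \eqref{linbd}, applied to Fourier modes with a cutoff, gives tightness in $H^{-r}_{loc}$ for large $r$. In cases (S) and (C), we have so far identified the limit only modulo real constants. But translating the points by $v/N$ preserves their law, and it replaces $h_N$ by $h_N(\cdot-v/N)-v$. Hence every subsequential limit is invariant under adding constants modulo $1$. This accounts for the independent uniform constant. In all cases $\ip h{k_0}$ has no atoms, so the normalization passes to the limit. The covariances are locally a multiple of $-\log|s-t|$ plus a smooth function, so $h\in H^{-\gamma}_{loc}$.

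\medskip\noindent\emph{Property} (G). Let $\mathcal F_N$ be generated by all the points outside $J$ and the number of points in $J$. In cases (C), (J), (V), let $\mathsf d(s,t)$ be $|\sin\pi(s-t)|$, $|\cos\pi s-\cos\pi t|$, $|F_V^{-1}(s)-F_V^{-1}(t)|$, respectively. In case (V), eigenvalues outside $(\lambda_-,\lambda_+)$ are kept in the variable $\lambda$. Up to an $\mathcal F_N$-measurable constant, the logarithm of the density of the points in $J$ is
\[
\beta\sum_{i<j}\log\mathsf d(t_i,t_j)-\beta N\sum_{t_i\in J}\int_0^1\log\mathsf d(t_i,t)\,dt+\sum_{t_i\in J}v(t_i),
\]
with a fixed smooth function $v$. Indeed, the integral is constant in cases (C) and (J), and in case (V) we use the equilibrium equation. The function $g_0(s,t)=\log(\mathsf d(s,t)/|s-t|)$ is smooth on $\Omega^2$. So \eqref{ham} holds with $g=\frac\beta2(\rho\otimes\rho)g_0$ and, for $s$ near $J$,
\[
W_N(s)=\beta\int(1-\rho(t))\log\mathsf d(s,t)\,d\xi_N(t)+v(s)-\frac\beta2g_0(s,s).
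\]
We multiply $W_N$ by a cutoff equal to $1$ on $J$, which changes $H_N$ only by an $\mathcal F_N$-measurable constant. Tightness of $\|W_N\|_{C^j}$ follows from \eqref{linbd}, applied to the derivatives in $s$, and the Sobolev inequality.

In case (S), the DLR equations \cite[Theorem 1.1]{DHLM} state that the conditional density is proportional to
\[
\prod_{i<j}|t_i-t_j|^\beta\prod_i\ \lim_{R\to\infty}\prod_{x\in X_N\setminus J,\ |x|\le R}|1-t_i/x|^\beta.
\]
By averaging over $R$, the sharp cutoff may be replaced by $\phi(x/R)$, where $\phi\in C_c^\infty(\R)$ is even, nonincreasing in $|x|$, and equal to $1$ near $0$. Fix $s_0\in J$. Since $\int\phi(t/R)\log\big|\frac{s-t}{s_0-t}\big|\,dt\to0$, we obtain \eqref{ham} with $g=0$ and, for $s$ near $J$,
\[
W_N(s)=\beta\lim_{R\to\infty}\int\phi(t/R)(1-\rho(t))\log\left|\frac{s-t}{s_0-t}\right|d\xi_N(t).
\]
Split the integrand smoothly into dyadic pieces. By \eqref{sinebd}, the piece at $|t|\approx2^l$ and each of its derivatives in $s$ contribute $O(2^{-l})$ in $L^1$. This gives the required tightness.
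\end{proof}

\subsection{The limit fields}

Identify $I$ with $(-1,1)$ by the increasing affine map, and let $T_j$ be the Chebyshev polynomials. Recall that
\begin{equation}\label{cheb}
-\log|\sigma-\tau|=\log2+\sum_{j\ge1}\frac2jT_j(\sigma)T_j(\tau).
\end{equation}
Accordingly, we use the coordinates
\begin{equation}\label{coord}
h|_I=Z_0+\sum_{j\ge1}\sqrt{\frac2{\beta\pi^2j}}\;Z_jT_j.
\end{equation}

\begin{lemma}\label{gauss}
Fix $\beta$. With this identification, the laws $\bP_I$ of the four families, for open intervals $I$ with $\bar I\subset\Omega$, are all equivalent. Each depends continuously on $I$ in total variation. Up to null sets, observing $h|_I$ modulo integers is the same as observing $(Z_0\bmod1,Z_1,Z_2,\dots)$.
\end{lemma}

\begin{proof}
First omit the uniform constant. On $[-1,1]$ the mean is smooth, and $\beta\pi^2\mathcal C$ is the sum of \eqref{cheb} and a smooth kernel. Hence $(Z_j)_{j\ge0}$ is Gaussian with covariance $\mathrm{Id}+\mathsf M$, where the mean vector and the entries of $\mathsf M$ decay faster than any power. They depend continuously on $I$, in $\ell^2$ and in the Hilbert--Schmidt norm respectively.

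We check that $\mathrm{Id}+\mathsf M$ is injective. In case (S) it is diagonal with positive entries. In the other cases, a null vector would decay rapidly. It would give a function $f\in L^{3/2}$ supported in $\bar I$ with $\iint\mathcal C(s,t)f(s)f(t)\,ds\,dt=0$. In cases (J) and (V), the series for $\Gamma$ forces $f=0$. In case (C), $f$ must be constant on the circle, so again $f=0$.

By the Feldman--H\'ajek theorem, all these Gaussian laws are equivalent to the standard one. By Pinsker's inequality, near a given invertible covariance, the total variation distance is at most a constant times the $\ell^2$ distance of the means plus the Hilbert--Schmidt distance of the covariances. Equivalence and continuity are preserved when we add the uniform constant and reduce modulo integers.

The series \eqref{coord} converges almost surely as a distribution. Conversely, $Z_j$ is a multiple of $\ip h{T_j/\sqrt{1-\tau^2}}$. The covariance form is continuous on $L^{3/2}$, so this pairing is an almost sure limit of pairings with test functions of the same integral. By equivalence, one approximating sequence serves for all the laws.
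\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Propositions \ref{comp} and \ref{reg}, and let $I'$ decrease to $I$. By Lemma \ref{gauss},
\[
\limsup_{N\to\infty}D_c(P_{N,I},\wt P_{N,I})\le D_c(\bP_I,\wt\bP_I).
\]
The right side is the supremum of $\E\phi(h)-c\,\E\phi(\wt h)$ over continuous functions $0\le\phi\le1$ of finitely many pairings with test functions in $I$, where now $k_0$ is supported in $I$. Each $\phi(h_N)$ is a function of $X_N\cap I$. So (F) gives the matching lower bound, and
\begin{equation}\label{Dc}
D_c(P_{N,I},\wt P_{N,I})\to D_c(\bP_I,\wt\bP_I)\qquad\text{for every }c>0.
\end{equation}
The case $c=1$ is (i). The limit is less than $1$ because the laws are equivalent.

Write $\wt\E$ for expectation under the second process. We have
\[
\wt\E(c-\mathcal L_N)_+=c-1+D_c(P_{N,I},\wt P_{N,I}).
\]
The right derivative of this convex function of $c$ is the distribution function of $\mathcal L_N$. So \eqref{Dc} shows that $\mathcal L_N\to\mathcal L$ in law. Since $\mathcal L>0$ and $\wt\E\mathcal L=1$, Le Cam's first lemma gives (ii). By Fatou's lemma, $\wt\E\mathcal L_N\to1$. Thus $\mathcal L_N$ is uniformly integrable, and the singular part of $P_{N,I}$ has vanishing mass.

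Let $(\wt h,\mathcal L^\circ)$ be a subsequential limit of the pair in (iii). For $\phi$ as above,
\[
\wt\E[\mathcal L^\circ\phi(\wt h)]=\lim\E\phi(h_N)=\wt\E[\mathcal L(\wt h)\phi(\wt h)].
\]
Hence $\wt\E[\mathcal L^\circ\mid\wt h]=\mathcal L(\wt h)$. But $\mathcal L^\circ$ and $\mathcal L(\wt h)$ have the same law. So there is equality in the conditional Jensen inequality for the square root, and $\mathcal L^\circ=\mathcal L(\wt h)$ almost surely. This proves (iii).
\end{proof}

\subsection{Circular bulk}

\begin{proof}[Proof of Theorem \ref{circ}]
For $2s=\alpha N$, the window is $t=\frac12+\frac\alpha2\tau$ with $|\tau|\le1$. In both (C) and (S), $Z_0\bmod1$ is uniform and independent of $(Z_j)_{j\ge1}$. In (S), the latter variables are independent and standard normal. The covariance in (C) exceeds that in (S) by a constant plus
\[
-\frac1{\beta\pi^2}\log\frac{\sin(\pi\alpha(\sigma-\tau)/2)}{\pi\alpha(\sigma-\tau)/2}.
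\]
Taking Chebyshev coefficients, we see that in (C) the vector $(Z_j)_{j\ge1}$ is centered with covariance $\mathrm{Id}+\mathsf M_\alpha$. Theorem \ref{main} and Lemma \ref{gauss} now give the limit for fixed $\alpha\in(0,1)$. They also show that $\Phi$ is continuous and less than $1$ on $(0,1)$.

As $\alpha\to0$, the last display is $\frac1{\beta\pi^2}\cdot\frac{\pi^2\alpha^2}{24}(\sigma-\tau)^2+O(\alpha^4)$, in every $C^j$ norm. So, up to $O(\alpha^4)$ in Hilbert--Schmidt norm, $\mathsf M_\alpha$ has the single nonzero entry $(\mathsf M_\alpha)_{11}=-\pi^2\alpha^2/24$. Then \eqref{smallC} follows from
\[
\dtv\big(\mathcal N(0,1+v),\mathcal N(0,1)\big)=\frac{|v|}4\,\E|Z^2-1|+O(v^2)=\frac{|v|}{\sqrt{2\pi e}}+O(v^2).
\]
Since $\Phi$ is nondecreasing, it is positive on $(0,1)$.

To treat $\alpha\to1$, let $f$ be a smooth probability density with compact support in $(1,2)$, and put
\[
f_\eta(t)=\eta^{-1}f(t/\eta)-\eta^{-1}f((1-t)/\eta).
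\]
This function has integral zero, so $\ip h{f_\eta}$ is Gaussian and is determined by $h$ modulo integers. As $\eta\to0$, its variance tends to infinity in case (S). It stays bounded in case (C), because the two bumps are at distance $O(\eta)$ on the circle. Hence $\Phi(\alpha)\to1$ as $\alpha\to1$.

Thus $\Phi$ is continuous on $[0,1]$. Since $d_N(s)$ is monotone in $s$, the convergence extends to all sequences with $2s/N\to\alpha$.
\end{proof}

\subsection{Other ensembles}

\begin{proof}[Proof of Theorem \ref{jac}]
The convergence and continuity for $0<\alpha<1$ follow as above. In case (J), the mean and the variance of $\ip h{f_\eta}$ stay bounded, because near each end of $\Omega$ the kernel $\Gamma$ behaves like the scale invariant kernel $\log|(s+t)/(s-t)|$. So the limit again tends to $1$ as $\alpha\to1$. It remains to prove \eqref{smallJ}, which also gives continuity at $0$.

In the variable $\tau$, the mean is $m(\frac12)+\nu\alpha\tau/2$, and
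\[
\beta\pi^2\mathcal C=\log\left|\frac{\cos(\pi\alpha(\sigma+\tau)/4)}{\sin(\pi\alpha(\sigma-\tau)/4)}\right|=-\log|\sigma-\tau|+\log\frac4{\pi\alpha}+O(\alpha^2),
\]
with the error in every $C^j$ norm. Dropping the error changes the law by $O(\alpha^2)$ in total variation. By \eqref{cheb}, the $Z_j$ are then independent. The variance of $Z_0$ is $\frac1{\beta\pi^2}\log\frac8{\pi\alpha}$. The variable $Z_1$ has variance $1$ and mean $\mu=\pi\nu\alpha\sqrt{\beta/8}$, and the others are standard.

Put $q=(\pi\alpha/8)^{2/\beta}$. By Poisson summation, the density of $(Z_0\bmod1,Z_1,Z_2,\dots)$ with respect to its law in case (S) is
\[
\Big(1+2\sum_{j\ge1}q^{j^2}\cos2\pi j\big(Z_0-m(\tfrac12)\big)\Big)\,e^{\mu Z_1-\mu^2/2}.
\]
This equals $1+2q\cos2\pi(Z_0-m(\frac12))+\mu Z_1$, up to an error $O(q^2+\mu^2)$ in $L^1$. Taking half of the $L^1$ distance from $1$ gives \eqref{smallJ}. For the groups, $\beta=2$, and $\nu=0$ in odd dimension while $\nu=\pm\frac12$ in even dimension. Finally, $\E|\cos\Theta|=2/\pi$.
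\end{proof}

\begin{proof}[Proof of Theorem \ref{det}]
The two limit fields have the same covariance, and their means are the constants $-\frac14$ and $\frac14$. In the variable $x=\tan(\vartheta/2)/\tan(\vartheta_2/2)$, the window is $(k,1)$ and the covariance is $\frac1{2\pi^2}\log\big|\frac{x+x'}{x-x'}\big|$. Write $\mathbf K=\mathbf K(k)$ and $\mathbf K'=\mathbf K(\sqrt{1-k^2})$. Consider the probability measure on $(k,1)$ and its potential
\[
d\mu(x)=\frac{dx}{\mathbf K'\sqrt{(x^2-k^2)(1-x^2)}},\qquad \phi(z)=\int\log\left|\frac{z+x}{z-x}\right|d\mu(x).
\]
Then $\phi(0)=0$ and $\phi'(z)=\int2x(x^2-z^2)^{-1}d\mu(x)$, as a principal value. In the variable $x^2$, this is a multiple of the Stieltjes transform of an arcsine law. Thus $\phi'=0$ on $(k,1)$, while
\[
\phi'(z)=\frac\pi{\mathbf K'\sqrt{(k^2-z^2)(1-z^2)}}\qquad\text{on }(0,k).
\]
Therefore $\phi=\pi\mathbf K/\mathbf K'$ throughout the window.

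The density of $\mu$ is in $L^{3/2}$, so $Y=\ip h\mu$ is defined as in Lemma \ref{gauss}. It is normal, with mean $\mp\frac14$ and variance $\mathbf K/(2\pi\mathbf K')$. Because $\phi$ is constant on the window, the field $h-Y$ there is independent of $Y$. It has the same law in both cases. So, by Theorem \ref{main}, the limit is the distance between the two laws of $Y\bmod1$.

After a rotation, these laws have densities $p(y)$ and $p(y-\frac12)$, where $p(y)=1+2\sum_{j\ge1}q^{j^2}\cos2\pi jy$ and $q=e^{-\pi\mathbf K/\mathbf K'}$. The wrapped normal density $p$ is even and decreases on $[0,\frac12]$. Hence the distance is
\[
\int_{-1/4}^{1/4}\big(p(y)-p(y-\tfrac12)\big)\,dy=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\,q^{(2j+1)^2}.\qedhere
\]
\end{proof}

\end{document}
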